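# A Short Proof of the Optimal Lower Bound for Distinct Elements in the Message Passing Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $k$ players holds a subset of $[n]$, and one of them must estimate the size of the union within a factor $1+\epsilon$, using point-to-point messages and private coins. Woodruff and Zhang showed that this takes $\Omega(k\cdot\min(n,1/\epsilon^2)+k\log n)$ bits, which is optimal. We give a short, self-contained proof, valid for all $n,k\ge2$ and $0<\epsilon\le1$ (with $\epsilon\le 2/3$ when $k=2$). A single martingale computation yields the first term, whatever the relative sizes of $k$ and $1/\epsilon^2$. A counting argument yields the second. We assume no communication lower bound, not even for equality, disjointness or Gap-Hamming, and we use no anti-concentration theorem.

## 1 Introduction

The number $F_0$ of distinct elements is one of the basic statistics of a data set, and it is often needed when the data is spread over many machines. In the message-passing model, $k$ players hold subsets of $[n]$ and talk over private channels. Here $F_0$ is the size of the union of their sets. A *$(1+\epsilon)$-approximation protocol* lets a designated player output a number that, on every input, lies in $[F_0,(1+\epsilon)F_0]$ with probability at least $2/3$.

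Passing the sketch of Kane, Nelson and Woodruff [7], or the union itself, from player to player costs $O(k\min(n,1/\epsilon^2)+k\log n)$ bits. For two players, an $\Omega(\min(n,1/\epsilon^2))$ lower bound follows from the Gap-Hamming theorem of Chakrabarti and Regev [6]. Woodruff and Zhang first treated $k>1/\epsilon^2$, up to a logarithmic factor [13], and then matched the upper bound in all parameters [14].

Their proof has many ingredients. It imports a lower bound for a composed two-player problem from [13], classifies transcripts into several types, applies the Berry–Esseen theorem after a truncation, and analyzes a balls-and-bins process. A separate argument, with further results from [13], handles large $k$. Related tools have since been simplified or generalized, notably multiparty gap majority [4] and two-player gap-majority composition [11, 12], but we know of no other proof of the whole theorem.

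**Our Results:** We prove the main theorem of [14] from first principles, in the model specified in Section 2.

**Theorem 1.1.** *Let $n,k\ge2$ and $0<\epsilon\le1$, with $\epsilon\le2/3$ if $k=2$. Every private-coin $(1+\epsilon)$-approximation protocol for $F_0$ in the message-passing model has cost*
$$\Omega\big(k\cdot\min(n,1/\epsilon^2)+k\log n\big),$$
*where the implied constant is absolute.*

This includes the whole range established in [14], whose $\Omega(k\log n)$ bound is proved for $\epsilon<1/2$. Beyond elementary probability, we use only basic properties of entropy and Pinsker's inequality.

**Technique for the $\Omega(k\log n)$ Bound:** As in [14], we give all players the same word of a code and look for players who communicate little. In [14] this is followed by a reduction from two-player equality, with repetition and early termination. We instead apply the classical rounding argument for private-coin protocols ([15]; see [8, Lemma 3.8]) directly. Up to a small error, a player can behave in only $2^{2^{O(\ell)}}$ ways on transcripts shorter than $\ell$. Unless $\ell=\Omega(\log n)$, some codewords can therefore be substituted for one another unnoticed.

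**Technique for the $\Omega(k\epsilon^{-2})$ Bound:** We keep the outer structure of [13, 14], which is related to the symmetrization method of Phillips, Verbin and Zhang [9]. The universe has size $m=\Theta(\min(n,\epsilon^{-2}))$. One player's set covers a constant fraction of it. Given that set, the other sets are independent, and each has $\Theta(m/k)$ elements outside it in expectation. Conditioned on the transcripts, the variances of these contributions add up.

The simplification is a direct proof that a player who communicates $o(m)$ bits leaves a constant fraction of its variance unexplained, however small $m/k$ is. Its contribution is an inner product $\sum_jX_jY_j$. Reveal the bits of $X$ one at a time to an observer who knows $Y$ and the transcript. Changing $X_j$ from 0 to 1 moves the observer's estimate by $Y_j+d$, where $d$ accounts for the later coordinates. By the rectangle property, *$d$ does not depend on $Y_j$*. Since $d$ and $1+d$ cannot both be small, each typical coordinate contributes variance. Summing over players gives variance $\Omega(m)$, which is too much for an accurate protocol.

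The closest earlier work on this step is by Sawettamalya and Yu [11]. Building on Braverman, Garg and Woodruff [5], they measure progress by conditional variance, and they split it across coordinates using the rectangle property. Wang [12] refines their method with a telescoping variance identity. In those papers the players transmit conditional means akin to $d$, at a loss of a constant amount of information per coordinate. That loss is too large when a coordinate is one pair of bits, and the Gap-Hamming proof in [11] accordingly relies on the disjointness lower bound. Our inequality holds for every value of $d$, so nothing is transmitted and no base lower bound is needed.

Two further devices are standard. Conditioning on a prefix of $X$ and a suffix of $Y$ comes from direct sum arguments such as [3]. Inferring the fourth entry of a $2\times2$ table from the other three comes from the disjointness proofs [10, 2].

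## 2 Preliminaries

**The computational models.** Let $K=k-1$. The players are $P_0,\dots,P_K$, they hold $S_0,\dots,S_K\subseteq[n]$, and $P_0$ produces the output. The *cost* $C$ of a protocol is the maximum total number of bits sent. For $i\ge1$, the *transcript* $\Pi_i$ is the string of bits that $P_i$ sends and receives, in order. Thus
$$\sum_{i=1}^K|\Pi_i|\le 2C. \tag{2.1}$$

As usual, silence, timing and addresses carry no free information. That is, for $i\ge1$, the part of $\Pi_i$ seen so far determines whether $P_i$ next sends or listens, and on which channel. The coordinator model, in which [14] works, is a special case: merge the coordinator with one site and call the result $P_0$. Protocols that name their recipients and pay for the addresses are also covered, up to a constant factor, by routing messages through $P_0$.

**Communication complexity.** We need only the rectangle property.

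**Lemma 2.1.** *Fix $i\ge1$, and regard each player's coins as part of its input.*

1. *The event $\Pi_i=\pi$ is the conjunction of a condition on the input of $P_i$ and a condition on the other inputs. The first condition is vacuous if $\pi$ is empty.*
2. *$\Pi_i$ and the inputs of the players other than $P_i$ determine all transcripts and the output.*

*Proof.* The first condition is that $P_i$, given the incoming bits of $\pi$, produces its outgoing bits. The second is that, when $P_i$ is replaced by a dummy replaying those outgoing bits, the run ends with exactly $\pi$ on its channels. This replay also proves part 2. ∎

Let $a_i(S,\pi)$ be the probability, over the coins of $P_i$, that the first condition holds when $S_i=S$. For any event $\mathcal E$ determined by the transcripts and the output, Lemma 2.1 gives
$$\Pr[\mathcal E\text{ and }\Pi_i=\pi]=a_i(S_i,\pi)\,b(\pi), \tag{2.2}$$
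where $b(\pi)\in[0,1]$ may depend on $\mathcal E$ and the other sets, but not on $S_i$.

The next lemma will absorb all additive constants.

**Lemma 2.2.** *Every $(1+\epsilon)$-approximation protocol has $C\ge K/6$.*

*Proof.* When all sets are empty, the output is 0 with probability at least $2/3$. If $S_i$ alone is changed to $\{1\}$, this probability is at most $1/3$. With the same coins, the two runs have the same output whenever $\Pi_i$ is empty in the first. So $\mathbf E|\Pi_i|\ge1/3$ on the all-empty input, for each $i\ge1$. Now use (2.1). ∎

**Conventions.** Logarithms, entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are in base 2. Pinsker's inequality gives $\|\rho-\sigma\|_1\le\sqrt{2\,\mathrm{KL}(\rho\|\sigma)}$. We write
$$\mathrm{mse}(Z\mid V)=\mathbf E\big(Z-\mathbf E[Z\mid V]\big)^2=\mathbf E\,\mathbf{Var}(Z\mid V).$$
This is the least mean squared error of any estimate of $Z$ computed from $V$.

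## 3 An $\Omega(k\log n)$ Lower Bound

Fix a private-coin protocol of cost $C$ with parameters as in Theorem 1.1. Put $\ell=\lceil80C/K\rceil$ and $M=2^\ell$.

### 3.1 Signatures

The *signature* of a set $S$ at $P_i$ is the list of integers $\lfloor20M\,a_i(S,\pi)\rfloor$, taken over the fewer than $M$ strings $\pi$ with $|\pi|<\ell$. There are at most $(20M+1)^M\le2^{5M^2}$ signatures at each player.

**Lemma 3.1.** *Let $\mathcal E$ be an event that is determined by the transcripts and the output and implies $|\Pi_i|<\ell$. Replacing $S_i$ by a set with the same signature at $P_i$ changes $\Pr[\mathcal E]$ by at most $1/20$.*

*Proof.* Sum (2.2) over $|\pi|<\ell$. Each term changes by at most $1/(20M)$. ∎

### 3.2 A Lower Bound for $F_0$

**Theorem 3.1.** *Under the hypotheses of Theorem 1.1, $C=\Omega(k\log n)$.*

*Proof.* By Lemma 2.2 we may assume $s=\lfloor n/64\rfloor\ge1$. We use a code, as in [1, 14]. A word in $[64]^s$ agrees in at least $s/3$ positions with at most $2^s64^{2s/3}=32^s$ words. So we can greedily choose $2^s$ words, any two of which agree in fewer than $s/3$ positions. Identify a word $w$ with the set $\{(j,w_j):j\in[s]\}$. This gives a family $\mathcal G$ of $2^s$ subsets of $[n]$, each of size $s$. Any two have a union larger than $5s/3$, and any three have a union larger than $2s$. With $t=\min(2,K)$, any $t+1$ of them therefore have a union larger than $(1+\epsilon)s$.

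Call $i\in[K]$ *quiet on $S$* if $\mathbf E|\Pi_i|\le4C/K$ when all players hold $S$. In that case $\Pr[|\Pi_i|\ge\ell]\le1/20$. By (2.1), at least $(K+1)/2$ indices are quiet on each $S$. So a random $t$-element set $T\subseteq[K]$ is entirely quiet on $S$ with probability at least $1/4$. Fix a $T$ that is entirely quiet on at least $2^s/4$ members of $\mathcal G$.

Suppose that $t+1$ of these members, $G_0,\dots,G_t$, have the same signature at $P_i$ for each $i\in T$. Let $\mathcal E$ be the event that the output is at most $(1+\epsilon)s$ and $|\Pi_i|<\ell$ for all $i\in T$. When everyone holds $G_0$, we have $\Pr[\mathcal E]\ge2/3-2/20$. Give $G_1,\dots,G_t$ to the players in $T$, one at a time. By Lemma 3.1, we now have
$$\Pr[\mathcal E]\ge2/3-4/20>1/3.$$
But $P_0$ still holds $G_0$, so $F_0>(1+\epsilon)s$ and the protocol errs on $\mathcal E$. This is a contradiction.

Counting signatures gives $2^s/4\le2\cdot2^{10M^2}$. Hence $n<64(s+1)\le2^{10}M^2$, and
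$$\log n\le2\ell+10\le160\,C/K+12=O(C/K),$$
where the last step uses Lemma 2.2. ∎

## 4 An $\Omega(k\cdot\min\{n,1/\epsilon^2\})$ Lower Bound

We first bound the error in estimating the size of one intersection. We then add these errors over the players, and finally compare the sum of the intersection sizes with $F_0$.

### 4.1 The Two-Player Intersection Problem

For $0<p\le1/100$, define a distribution $\mu$ on $\{0,1\}^2$ by
$$\mu(0,0)=\mu(0,1)=\mu(1,0)=\frac1{3+p},\qquad\mu(1,1)=\frac p{3+p}.$$
Let $(X_1,Y_1),\dots,(X_m,Y_m)$ be independent samples from $\mu$, and let $Z=\sum_jX_jY_j$. Call a finitely valued random variable $\Pi$ *rectangular* if
$$\Pr[\Pi=\pi\mid X=x,Y=y]=f_\pi(x)\,g_\pi(y)$$
for some nonnegative functions $f_\pi,g_\pi$.

**Theorem 4.1.** *If $\Pi$ is rectangular and $H(\Pi)\le m/5000$, then $\mathrm{mse}(Z\mid Y,\Pi)\ge pm/80$.*

The theorem is the combination of Lemmas 4.1 and 4.2 below. Fix a rectangular $\Pi$, and set
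$$R_j=(X_{<j},Y_{>j},\Pi),\qquad q^j_{uv}=\Pr[X_j=u,\,Y_j=v\mid R_j].$$
The joint law of $(X,Y,\Pi)$ is $f_\pi(x)g_\pi(y)\prod_l\mu(x_l,y_l)$. Once $R_j$ is fixed, the only free variable in $\mu(x_l,y_l)$ is $x_l$ if $l>j$, and $y_l$ if $l<j$. So the law of the remaining variables has the form
$$\mu(x_j,y_j)\cdot A(x_j,x_{>j})\cdot B(y_j,y_{<j}).$$
We read off three facts.

* **(a)** Given $(R_j,X_j)$, the vector $X_{>j}$ is independent of $Y_{\le j}$.
* **(b)** Given $(R_j,Y_j)$, the bit $X_j$ is independent of $Y_{<j}$.
* **(c)** $q^j_{00}\,q^j_{11}=p\,q^j_{01}\,q^j_{10}$. Indeed, summing out $x_{>j}$ and $y_{<j}$ shows that $q^j_{uv}$ has the form $\mu(u,v)A'(u)B'(v)$.

**Lemma 4.1.** $\ \mathrm{mse}(Z\mid Y,\Pi)\ge\frac14\sum_j\mathbf E\min_{u,v}q^j_{uv}$.

*Proof.* The martingale $W_j=\mathbf E[Z\mid Y,\Pi,X_{\le j}]$ runs from $W_0=\mathbf E[Z\mid Y,\Pi]$ to $W_m=Z$. Its increments are orthogonal, so
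$$\mathrm{mse}(Z\mid Y,\Pi)=\sum_{j=1}^m\mathbf E\,\mathbf{Var}(W_j\mid Y,\Pi,X_{<j}).$$
Fix $j$. By (a), $\mathbf E\big[\sum_{l>j}X_lY_l\mid Y,\Pi,X_{\le j}\big]$ is a function of $(R_j,X_j)$. As $X_j$ is a bit, we can write it as $c+dX_j$, where $c$ and $d$ depend only on $R_j$. Thus
$$W_j=\sum_{l<j}X_lY_l+c+(Y_j+d)X_j,$$
and by (b),
$$\mathbf{Var}(W_j\mid Y,\Pi,X_{<j})=(Y_j+d)^2\,\mathbf{Var}(X_j\mid R_j,Y_j).$$
The expectation of this quantity given $R_j$ is, with $0/0=0$,
$$\sum_{v\in\{0,1\}}(v+d)^2\,\frac{q^j_{0v}\,q^j_{1v}}{q^j_{0v}+q^j_{1v}}\ \ge\ \big(d^2+(1+d)^2\big)\cdot\frac12\min_{u,v}q^j_{uv}\ \ge\ \frac14\min_{u,v}q^j_{uv}.\qquad∎$$

**Lemma 4.2.** *If $H(\Pi)\le m/5000$, then $\sum_j\mathbf E\min_{u,v}q^j_{uv}\ge pm/20$.*

*Proof.* Since the coordinate pairs are independent,
$$I(X_j;R_j\mid Y_j)\le I(X_j;\Pi,X_{<j},Y_{\ne j}\mid Y_j)=I(X_j;\Pi\mid X_{<j},Y).$$
By the chain rule, the right-hand sides sum to $I(X;\Pi\mid Y)\le m/5000$.

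The left-hand side is the relative entropy between the law of $(R_j,X_j,Y_j)$ and the law obtained from it by resampling $X_j$ from $\mu$ given $Y_j$. When $Y_j=0$ the resampled bit is uniform. So the outcomes with $Y_j=0$ contribute $\mathbf E|q^j_{00}-q^j_{10}|$ to the $\ell_1$ distance between these laws.

Choose $J\in[m]$ uniformly and independently, and write $q=q^J$. The inequalities of Pinsker and Jensen give
$$\mathbf E|q_{00}-q_{10}|\le\sqrt{2/5000}=1/50.$$
Exchanging $X$ with $Y$ and reversing the order of the coordinates gives $\mathbf E|q_{00}-q_{01}|\le1/50$. Also $\mathbf Eq_{11}=\mu(1,1)\le1/100$. By Markov's inequality, with probability at least $1/2$,
$$|q_{00}-q_{10}|+|q_{00}-q_{01}|+q_{11}\le1/10.$$
On this event $|1-3q_{00}|\le1/10$, because the four entries sum to 1. Hence $0.3\le q_{00}\le0.4$ and $q_{01},q_{10}\ge0.2$, and (c) gives $q_{11}\ge p/10$. Therefore $\mathbf E\min_{u,v}q_{uv}\ge p/20$. ∎

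### 4.2 The $k$-Player Intersection Problem

Set $\alpha=1/500$ and $p=\alpha/K$. We use the following input distribution.

$\psi$: Draw $Y$ as in Section 4.1. Given $Y$, draw $X^1,\dots,X^K$ independently, each from the conditional law of $X$ given $Y$. Player $P_0$ holds $Y$, and $P_i$ holds $X^i$.

Let $Z_i=\sum_jX^i_jY_j$ and $L=\sum_{i=1}^KZ_i$. Suppose that the players run a fixed finite list of deterministic protocols on this input. From now on $\Pi_i$ denotes the list of the transcripts of $P_i$, and $V$ consists of $Y$, all the $\Pi_i$, and all the outputs. Lemma 2.1 applies to such lists, by taking conjunctions of its conditions.

**Theorem 4.2.** *Under $\psi$, if $\sum_iH(\Pi_i)\le Km/10^4$, then $\mathrm{mse}(L\mid V)>3\alpha^2m$.*

*Proof.* Write $X^{-i}=(X^{i'})_{i'\ne i}$. Given $Y$, the variables $X^i$ and $X^{-i}$ are independent. By Lemma 2.1, the event $\Pi_i=\pi$ has the form $\{X^i\in\mathcal A,\ (Y,X^{-i})\in\mathcal B\}$. This has two consequences. First,
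$$\Pr[\Pi_i=\pi\mid X^i=x,Y=y]=\mathbf 1[x\in\mathcal A]\cdot\Pr[(y,X^{-i})\in\mathcal B\mid Y=y],$$
so $\Pi_i$ is rectangular for $(X^i,Y)$. Second, $X^i$ and $X^{-i}$ remain independent given $(Y,\Pi_i)$. Hence $D_i=Z_i-\mathbf E[Z_i\mid Y,\Pi_i]$ satisfies
$$\mathbf E[D_i\mid Y,\Pi_i,X^{-i}]=0.$$

By part 2 of Lemma 2.1, both $V$ and $D_{i'}$, for $i'\ne i$, are functions of $(Y,\Pi_i,X^{-i})$. So $\mathbf E[D_i\mid V]=0$ and $\mathbf E[D_iD_{i'}]=0$. Since $L-\sum_iD_i$ is a function of $V$, we get
$$\mathrm{mse}(L\mid V)=\mathbf E\Big(\sum_iD_i\Big)^2=\sum_i\mathrm{mse}(Z_i\mid Y,\Pi_i).$$
At least $K/2$ indices have $H(\Pi_i)\le m/5000$. By Theorem 4.1, the sum is at least $\frac K2\cdot\frac{pm}{80}=\frac{\alpha m}{160}>3\alpha^2m$. ∎

### 4.3 A Lower Bound for $F_0$

**Theorem 4.3.** *For $n,k\ge2$ and $0<\epsilon\le1$, every $(1+\epsilon)$-approximation protocol has $C=\Omega(k\min(n,1/\epsilon^2))$.*

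*Proof.* Let $m=\min\big(n,\lfloor\alpha^2/(2\epsilon^2)\rfloor\big)$. If $m=0$, then $1/\epsilon^2=O(1)$ and Lemma 2.2 suffices. Otherwise $m=\Omega(\min(n,1/\epsilon^2))$. Draw an input from $\psi$ and set
$$S_0=\{j\in[m]:Y_j=0\},\qquad S_i=\{j\in[m]:X^i_j=1\}\quad(i\ge1).$$

Let $\delta=\alpha^4/128$. Run the protocol $r$ times independently, where $r$ is an absolute constant large enough that the median output $\tilde F$ lies in $[F_0,(1+\epsilon)F_0]$ with probability at least $1-\delta$. By averaging, fix all coins so that this still holds over $\psi$. We are now in the setting of Section 4.2, and $\tilde F$ is a function of $V$.

*Estimating $F_0$ from $V$.* The coordinates are independent and identically distributed, so $F_0$ is binomial with $m$ trials. In particular,
$$\mathbf E(F_0-\mathbf EF_0)^4\le m/4+3m^2/16\le m^2.$$
Let $F'$ be a conditionally independent copy of $F_0$ given $V$. Then $\mathbf E(F_0-F')^4\le16m^2$, by the triangle inequality for the $4$-norm. Except with probability at most $2\delta$, both $F_0$ and $F'$ lie in $[\tilde F-\epsilon m,\tilde F]$. Applying Cauchy–Schwarz on the exceptional event gives
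$$2\,\mathrm{mse}(F_0\mid V)=\mathbf E(F_0-F')^2\le\epsilon^2m^2+\sqrt{2\delta\cdot16m^2}\le\alpha^2m. \tag{4.1}$$

*Estimating $L$ from $V$.* Let $N_j=Y_j\sum_iX^i_j$ and $Q=\sum_j\max(N_j-1,0)$. Then
$$L=F_0-|S_0|+Q.$$
Given $Y_j=1$, the bits $X^i_j$ are independent, and each equals 1 with probability at most $p$. The terms of $Q$ are also independent, so
$$\mathbf{Var}(Q)\le\sum_j\mathbf E[N_j(N_j-1)]\le mK^2p^2=\alpha^2m.$$
Estimate $L$ by $\mathbf E[F_0\mid V]-|S_0|+\mathbf EQ$, which is a function of $V$. With (4.1), this shows
$$\mathrm{mse}(L\mid V)\le2\,\mathrm{mse}(F_0\mid V)+2\,\mathbf{Var}(Q)\le3\alpha^2m.$$

By Theorem 4.2, we must have $\sum_iH(\Pi_i)>Km/10^4$. On the other hand, binary strings have a prefix-free encoding that uses $2h+1$ bits for a string of length $h$, and entropy is at most expected code length. So (2.1) and Lemma 2.2 give
$$\sum_iH(\Pi_i)\le r(4C+K)\le10rC.$$
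Hence $C>Km/(10^5r)$. ∎

Theorem 1.1 follows from Theorems 3.1 and 4.3, since the larger of the two bounds is at least half their sum.
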